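# The Price of Consent in Democratic Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Democratic federated learning (FL) lets every client decline to take part. We ask whether a server can train so that no client gains by declining, when participation costs nothing and the final model is shared with everyone. We study $n$ clients with smooth, nonconvex losses in $[0,1]$. The server must be *$\varepsilon$-competitive*: it must reach the loss that gradient flow reaches under every perturbation of size $\varepsilon$.**

**In this paper, we show that the payment needed to make consent a dominant strategy is $\min\{n,\varepsilon^{-3}\}$, up to logarithmic factors. The lower bound covers all randomized algorithms whose number of queries is polynomial in $\min\{n,1/\varepsilon\}$ and independent of the dimension, provided that $\log n$ is small compared with $1/\varepsilon$. It is attained by a server that draws a committee by lot and turns the other volunteers away. With unlimited computation the price is zero, but any algorithm that harms nobody must be an approximate global optimizer. Finally, every sufficiently accurate and reliable algorithm that is subexponential in the dimension has a federation in which each pure equilibrium has only three participants.**

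## I. Introduction

In federated learning [1], a server trains one model on data held by many clients. Conventionally, a selected client has to train. Anarchic FL [2] lets clients choose when to work. The *democratic* FL of Su, Li and Li [3] goes further: clients may volunteer or decline, and the server may reject volunteers. Its clients are meant to be self-interested, and the design is presented as benefiting both sides.

The convergence analysis in [3], however, concerns only the global objective, and this leaves three questions. *First*, can a client obtain a better model, measured by its own loss, by declining? In voting theory this is called the no-show paradox [4]. *Second*, can better selection or aggregation remove the paradox? *Third*, if they cannot, how much must an incentive mechanism pay?

In this paper, we answer these questions for smooth nonconvex losses in $[0,1]$. The *harm* to a client is the increase in its own expected loss caused by its participation. The *price of consent* is the smallest budget that compensates all participants, in the worst case. The server is asked to do no worse than gradient flow under the worst perturbation of size $\varepsilon$.

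Our contributions are as follows.

- We determine the price of consent up to logarithmic factors (Theorem 1). Let $N=\min\{n,\varepsilon^{-3}\}$. Consider an algorithm that makes at most $Q$ queries in every dimension, where $\log(nQ)\le cN^{1/3}$. In some federation of very high dimension, it causes total harm $\Omega(N/\log(nQ))$. A committee drawn by lot achieves $O(N\log(2/\varepsilon))$.
- We show that harmless training amounts to global optimization (Theorem 2). Exact minimization over a fixed ball harms nobody. Conversely, a harmless algorithm must be approximately globally optimal whenever at most a third of the clients consent.
- We show that the paradox can empty a federation (Theorem 3). For accuracy $\varepsilon\le c/n^2$, failure probability at most $c/\log n$ and dimension $d\ge Cn^2$, even $2^{cd/n}$ queries cannot prevent all but three clients from declining.

## II. Preliminaries and Related Work

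Work on incentives in FL mostly explains refusals by costs or by outside options. Blum *et al.* [5] and Karimireddy *et al.* [6] study clients that pay for the data they contribute. Donahue and Kleinberg [7] study coalitions for mean estimation. MaxFL [8] maximizes the number of clients that the model satisfies, and Han *et al.* [9] study clients that leave once they are satisfied. Maleki *et al.* [10] couple federated averaging with a participation game. Here participation is free, and the obstacle is the limited search that an algorithm can perform. We know of no earlier lower bound on this harm that applies to arbitrary training algorithms.

Moulin [11] proved that Condorcet-consistent voting rules suffer from the no-show paradox. Theorem 2 adapts the device of adding voters with reversed preferences [12]. It is also related to the finding of Nisan and Ronen [13] that approximate optimization can destroy incentives, whereas exact optimization over a fixed range preserves them. Total harm is proportional to training loss minus leave-one-out loss. Koren *et al.* [14] showed that one particular algorithm, SGD, can do worse on its training data than on fresh data.

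We use several known tools. The upper bound combines the SPIDER estimator [15] with a subsampling argument familiar from machine unlearning [16]. The lower bound uses random rotations [17], [18] and Nemirovski's staggered thresholds [19]. It repeatedly identifies the clients that have been used and makes their data useless, an idea from interactive fingerprinting attacks [20], [21]. The main work is to carry out such an attack inside fixed, bounded, smooth losses, so that the identified clients are the ones who lose.

## III. Democratic Federated Learning by Lot

**Client-Server Interaction.** A *federation* consists of losses $f_1,\dots,f_n$ on $\mathbb R^d$, with $n\ge2$. A set $S\subseteq[n]$ of clients consents, and we write $f_S=|S|^{-1}\sum_{i\in S}f_i$. A *query* at $x$ returns $f_i(x)$ and $\nabla f_i(x)$ for all $i\in S$. A randomized algorithm $\mathcal A$ knows $n$, $d$ and $S$, makes adaptive queries, and outputs a model $\mathcal A(S)$. The initial model is $0$, and $\mathcal A(\emptyset)=0$. Local epochs, stale updates and selection by loss can all be simulated with such queries.

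**Harm and Its Price.** Every client is served by the final model. For $i\in S$, define
$$\mathrm{harm}_i(S)=\mathbb E f_i(\mathcal A(S))-\mathbb E f_i(\mathcal A(S\setminus\{i\})).$$
A client that declines neither pays nor is paid. Consent is therefore a dominant strategy exactly when, for every $S$, each $i\in S$ receives at least $\mathrm{harm}_i(S)$ in expectation.

**Target Loss.** An algorithm that never trains harms nobody, so a target is needed. Let $0<\varepsilon\le1$. An *$\varepsilon$-flow* of $f$ is a locally absolutely continuous curve $x:[0,\infty)\to\mathbb R^d$ with $x(0)=0$ and $\|\dot x+\nabla f(x)\|\le\varepsilon$ almost everywhere. Put
$$v_\varepsilon(f)=\sup_{\varepsilon\text{-flows}}\ \inf_{s\ge0}f(x(s)).$$
A model $x$ is *$\varepsilon$-competitive* for $S$ if $f_S(x)\le v_\varepsilon(f_S)$. An algorithm is *$(\varepsilon,p)$-competitive* if it outputs such a model with probability at least $1-p$, for every federation and every nonempty $S$.

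An $\varepsilon$-flow may rest forever at an *$\varepsilon$-stationary* point, where $\|\nabla f\|\le\varepsilon$. If it descends monotonically to such a point, that point is $\varepsilon$-competitive. The target thus asks only for the loss of the worst run of inexact gradient descent.

**Algorithm Summary.** Algorithm 1 uses the server's right to reject volunteers. It draws clients independently and uniformly from $S$, ignores everyone else, and runs SPIDER [15].

**Algorithm 1** Democratic FL by lot: server side.

**Require:** $\ell=\log(36/(\varepsilon p))$; batch sizes $B_1=\lceil256\ell/\varepsilon^2\rceil$ and $B_2=\lceil32\ell/\varepsilon\rceil$; $x_0=0$.

For $r=0,1,\dots,\lfloor16/\varepsilon^2\rfloor$:

1. If $\lceil1/\varepsilon\rceil$ divides $r$, let $g_r$ be the mean of $\nabla f_i(x_r)$ over $B_1$ fresh draws.
2. Otherwise, let $g_r$ be $g_{r-1}$ plus the mean of $\nabla f_i(x_r)-\nabla f_i(x_{r-1})$ over $B_2$ fresh draws.
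3. If $\|g_r\|\le3\varepsilon/4$, stop. Otherwise, set $x_{r+1}=x_r-(\varepsilon/4)\,g_r/\|g_r\|$.

Output the last model, and pay $1$ to each client that was drawn.

## IV. The Price of Consent: Upper and Lower Bounds

All federations in this paper satisfy the following assumption.

**Assumption 1** (Bounded, Smooth Losses). *Each $f_i$ takes values in $[0,1]$ and has a $1$-Lipschitz gradient.*

Comparing the values at $x\pm\nabla f_i(x)$ gives $\|\nabla f_i\|\le1$. For $L$-smooth losses, replace $\varepsilon$ by $\varepsilon/\sqrt L$. The lower bound of this section also needs the following.

**Assumption 2** (Dimension-Free Queries). *The algorithm makes at most $Q\ge1$ queries in every dimension, and $\log(nQ)\le c_0N^{1/3}$. Here $N=\min\{n,\varepsilon^{-3}\}$ and $c_0$ is a small universal constant.*

Throughout, $C$ and $c$ denote positive universal constants. We begin with the upper bound.

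**Lemma 1.** *With probability at least $1-p$, the output of Algorithm 1 is $\varepsilon$-competitive and $\varepsilon$-stationary. The algorithm makes at most $K=C\varepsilon^{-3}\ell$ draws. Moreover, $\mathrm{harm}_i(S)$ is at most the probability that $i$ is drawn, which is at most $K/|S|$.*

*Proof.* There are at most $18/\varepsilon$ epochs of $\lceil1/\varepsilon\rceil$ rounds, which gives the bound on the draws. Within an epoch, $g_r-\nabla f_S(x_r)$ is a martingale with one increment per draw. The squared bounds on its increments sum to at most
$$b^2=\frac4{B_1}+\frac2\varepsilon\cdot\frac{(\varepsilon/2)^2}{B_2}\le\frac{\varepsilon^2}{32\ell}.$$
The norm of such a Hilbert-space martingale ever exceeds $a$ with probability at most $2e^{-a^2/(2b^2)}$ [22, Thm. 3.5]. Hence all errors are at most $\varepsilon/4$ with probability at least $1-p$.

On this event, $\|g_r-\nabla f_S\|\le\varepsilon/2$ on the segment from $x_r$ to $x_{r+1}$. Traversed with velocity $-g_r$, this segment is part of a descending $\varepsilon$-flow, and it lowers $f_S$ by at least $\varepsilon^2/16$. The algorithm therefore stops in step 3, at an $\varepsilon$-stationary point, which is competitive.

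Finally, couple the runs on $S$ and $S\setminus\{i\}$ so that their draws agree until $i$ is drawn. Their outputs agree if $i$ is never drawn, and $f_i\in[0,1]$. □

**Idea of the Lower Bound.** Training passes through about $1/(\varepsilon\log(nQ))$ stages. Each stage requires a direction that can be estimated only by combining about $\varepsilon^{-2}$ clients. The estimate retains a faint trace of each client used. The model space then magnifies these traces until a smooth loss can read them. A client whose trace is read has a high loss, and has no information about later stages.

**Parameters.** Set
$$P=2nQ,\quad\delta=(nP)^{-3},\quad\lambda=C_0\log(nP),\quad\Lambda=2\lambda+114,$$
$$J=\lfloor N^{1/3}/(C_1\Lambda)\rfloor,\qquad\kappa=1/(J\Lambda).$$
We choose $C_0$ large, then $C_1$ large, then $c_0$ small. Then $J\ge2$, the number $\kappa$ is below any prescribed constant, and
$$\varepsilon\le\kappa/C_1,\qquad n\kappa^3\ge C_1^3,\qquad\kappa\le2C_1N^{-1/3}.\tag{1}$$

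We first work with variables $(y,t)$, where $y=(y_1,\dots,y_J)\in(\mathbb R^D)^J$ and $t\in\mathbb R$. The dimension $D$ is chosen in Lemma 4. Stage $j$ is the interval $(j-1)\Lambda\le t\le j\Lambda$. It has five phases, described by smooth functions $\tau_j,\alpha_j,\beta_j,\gamma_j$ of $t$.

| Phase | Length | Change |
|---|---|---|
| 1 | $\lambda+1$ | $\tau_j$ falls from $\lambda$ to $0$ |
| 2 | $110$ | $\alpha_j$ rises from $0$ to $1$, equals $1$ for length $10$, and returns to $0$ |
| 3 | $\lambda+1$ | $\tau_j$ rises from $0$ to $\lambda$ |
| 4 | $1$ | $\beta_j$ rises from $0$ to $1$ |
| 5 | $1$ | $\gamma_j$ rises from $0$ to $1$ |

Rises and falls are monotone, and the functions are constant elsewhere. Their first three derivatives are bounded by $C$, and $|\alpha_j'|\le1/40$. We obtain $\tau_j$ by mollifying a piecewise linear function with slopes $0,\pm1$. Thus $|\tau_j'|\le1$, and the integral of $e^{-\tau_j}$ over phases 1–3 is at most $C$. Outside these three phases, block $y_j$ is called *frozen*.

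The *chart* at $(y^0,t^0)$ is the map $(\eta,r)\mapsto((y_j^0+e^{-\tau_j(t^0)}\eta_j)_j,\ t^0+r)$. A smooth function $h(y,t)$ is *admissible* if its value, gradient and Hessian at the center of every chart are bounded by a universal constant. An admissible function can be very sensitive to a frozen block. The next lemma nevertheless turns it into an ordinary smooth loss. Let
$$\Omega=\{(y,t):\|y_j\|\le3\text{ for all }j,\ -1\le t\le J\Lambda\}.$$

**Lemma 2.** *There are a finite $d$, a cutoff $\chi:\mathbb R^d\to[0,1]$, and, near its support, a function $\omega\in[0,1]$ and a map $\mathrm{pr}:x\mapsto(y,t)$ with $\mathrm{pr}(0)=0$, such that the following hold for every admissible $h$.*

*(i) The function $F=\chi\cdot(h\circ\mathrm{pr}+\omega)$ and its Hessian are bounded by a universal constant $C_*$.*

*(ii) Along a $2C_*\varepsilon$-flow of $F$, as long as $(y,t)=\mathrm{pr}(x)$ stays in $\Omega$, we have $\chi=1$, $\omega\le C\varepsilon^2$, and*
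$$\dot t=-\frac{\partial_th}{1+\sum_j\tau_j'^2}+O(\varepsilon),\qquad\dot y_j=-e^{-2\tau_j}\nabla_{y_j}h+O(\varepsilon e^{-\tau_j}).\tag{2}$$

*Proof.* On $\mathbb R^D\times\mathbb R$, consider the classical kernel $1/\cosh(\text{hyperbolic distance})$:
$$\mathcal K((\xi,\tau),(\xi',\tau'))=\frac{2e^{-\tau-\tau'}}{e^{-2\tau}+e^{-2\tau'}+\|\xi-\xi'\|^2}.$$
Writing $1/a=\int_0^\infty e^{-sa}ds$ expresses it as a mixture of weighted Gaussian kernels, so it is positive definite. It therefore has a smooth feature map $\iota$ into a Hilbert space, and inner products of derivatives of $\iota$ are the corresponding derivatives of $\mathcal K$ [23, Lemma 4.34]. This map has four properties.

- The maps $(\xi,\tau)\mapsto(\xi^0+e^{-\tau^0}\xi,\tau^0+\tau)$ preserve $\mathcal K$, so they induce isometries of the Hilbert space.
- We have $\|\iota(\zeta)-\iota(0)\|^2=2-2\mathcal K(\zeta,0)=\|\zeta\|^2+O(\|\zeta\|^3)$, so the derivative of $\iota$ at $0$ is an isometry.
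- The first three derivatives of $\iota$ are bounded by $C$ on $\|\zeta\|\le2$. Along a line they are determined by the kernel for $D=1$, and polarization handles mixed derivatives.
- If $\|\iota(\zeta)-\iota(0)\|\le1$, then $\|\zeta\|\le C\|\iota(\zeta)-\iota(0)\|$. This follows from $1/\mathcal K(\zeta,0)=\cosh\tau+e^\tau\|\xi\|^2/2$.

Define $\Psi(y,t)=(t,\iota(y_1,\tau_1(t)),\dots,\iota(y_J,\tau_J(t)))$. In a chart, up to an isometry, it equals
$$\Psi^0(\eta,r)=\big(r,\ (\iota(\eta_j,\tau_j(t^0+r)-\tau_j(t^0)))_j\big).$$
On the unit ball, at most two of the $\tau_j$ vary, and different blocks map to orthogonal spaces. Hence $\Psi^0$ inherits the last two properties, with constants independent of $J$ and $D$. Its Gram matrix at the center is $G=\mathrm{diag}(I,1+\sum_j\tau_j'^2)$, which lies between $I$ and $2I$.

Let $X$ lie within a small constant $\rho$ of $\Psi^0(0)$. All points $\zeta$ whose image is at least as close to $X$ satisfy $\|\zeta\|\le C\rho$. On that ball, $\frac12\|X-\Psi^0(\zeta)\|^2$ has Hessian $G+O(\rho)\succeq I/2$. So $X$ has a unique nearest point $\Psi(\mathrm{pr}\,X)$. By the implicit function theorem, the first two derivatives of $\mathrm{pr}$ are bounded by $C$ in the chart centered at $\mathrm{pr}\,X$. In that chart, with $\nu=X-\Psi(\mathrm{pr}\,X)$,
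$$\mathrm d\,\mathrm{pr}=(G+O(\|\nu\|))^{-1}(\mathrm d\Psi^0)^\top,\qquad\mathrm d\,\mathrm{pr}\,(\nu)=0,\qquad\nabla\|\nu\|^2=2\nu.$$
Take $\omega=\|\nu\|^2$. Let $\chi$ be a smooth function of $\omega$ that equals $1$ for $\omega\le\rho^2/4$ and $0$ for $\omega\ge\rho^2/2$. The chain rule gives (i).

Now let $\dot X=-\nabla F+O(\varepsilon)$ with $X(0)=\Psi(0)$. While $\chi=1$, we have $\langle\nu,\dot X\rangle\le-2\|\nu\|^2+C\varepsilon\|\nu\|$. Thus $\|\nu\|\le C\varepsilon$, and $\chi$ remains $1$. Applying $\mathrm d\,\mathrm{pr}$ gives the chart velocity $-G^{-1}\nabla h+O(\varepsilon)$, which is (2).

It remains to make the dimension finite. The points of $\Psi(\Omega)$ and their unit tangent vectors form a compact set. They lie within $\varepsilon$ of a finite-dimensional subspace containing $\Psi(0)$. Restrict everything to this subspace, and place the origin at $\Psi(0)$. When $\chi=1$, the gradient of $F$ is a bounded tangent vector plus $2\nu$. Over $\Omega$, restriction therefore changes it by $O(\varepsilon)$, and the preceding paragraph applies. □

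**The Hard Federation.** Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\xi\mapsto\hat\xi$ be a smooth radial map with first two derivatives bounded by $C$, with $\|\hat\xi\|\le4$, and with $\hat\xi=\xi$ for $\|\xi\|\le3$. Similarly, let $\hat t\in[-2,J\Lambda+2]$ be a smooth nondecreasing clipping that equals $t$ on $[-1,J\Lambda+1]$.

Let $W=(\mathbb R^2)^{\otimes n}$, and let $\Pi_i$ project the $i$th factor onto its first coordinate axis. Let $E=W^{1+nP}$. Draw independent, uniformly random linear isometries $U_j:E\to\mathbb R^D$, and write
$$U_j^\top\hat y_j=\big(a_j,\ (z_{jil})_{i\le n,\,l\le P}\big),\qquad\bar z_{ji}=P^{-1/2}\sum_lz_{jil}.$$
Note that $\sum_i\|\bar z_{ji}\|^2\le\sum_{i,l}\|z_{jil}\|^2$. Define
$$q_{ji}=1-\prod_{l=1}^P\big(1-\phi(\|z_{jil}\|/\delta-2l)\big),\qquad m_i=\phi\Big(2\sum_j\beta_jq_{ji}\Big),$$
$$\theta_{ji}=\frac\pi2\,\phi\Big(2\sum_{j'<j}q_{j'i}-1\Big),\qquad c_j=\bigotimes_{i=1}^n(\cos\theta_{ji},\sin\theta_{ji}),$$
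$$b_{ji}=\langle\Pi_ic_j,\ a_j+\bar z_{ji}/\kappa\rangle,\qquad H_i=\phi\Big(\sum_j\gamma_j\,\phi(2-4b_{ji})\Big).$$
Here $q_{ji}$ detects a trace of client $i$ in block $j$, and $m_i$ is the client's *mark*. The unit vector $c_j$ is the direction required at stage $j$. The number $b_{ji}$ is client $i$'s noisy reading of the progress $b_j=\langle c_j,a_j\rangle$, and $H_i$ penalizes insufficient progress. With $\mu=n^{-1}\sum_km_k$, set
$$h_i=-\kappa\hat t+\kappa\sum_j\alpha_j\big(\tfrac12\|\hat y_j\|^2-b_{ji}\big)+2m_i+(1-m_i)H_i-800\mu.\tag{3}$$
Three facts follow directly from the definitions.

- **(F1)** If $t$ is in or after stage $j$ and $m_i<1$, then $\Pi_ic_j=c_j$.
- **(F2)** If $q_{j'i}=1$ for some $j'<j$, then $\Pi_ic_j=0$.
- **(F3)** If $q_{ji}<1$, then $\|z_{jil}\|\le3P\delta$ for all $l$, and hence $\|\bar z_{ji}\|/\kappa\le3n^{-2}$.

Each $h_i$ is admissible. Its value and its first two $t$-derivatives are bounded, because $\kappa b_{ji}$ is bounded and only one phase is active at a time. All first and second derivatives of $h_i$ and $c_j$ are at most $(nP)^C$. Those involving a block with $\tau_j=\lambda$ are thus bounded in the chart, by the choice of $C_0$. A block with $\tau_j<\lambda$ enters only the second term of (3), whose derivatives in $y_j$ and $t$ are bounded.

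Let $F_i$ be the function that Lemma 2 assigns to $h_i$. The hard federation is
$$f_i=\tfrac12+F_i/(2C_*),$$
and it satisfies Assumption 1. We write $h_S$ and $F_S$ for averages over $S$.

**Lemma 3.** *For all $U_1,\dots,U_J$ and all $S$ with $|S|\ge n/2$, every $\varepsilon$-competitive model satisfies $F_S\le-0.9$.*

*Proof.* After rescaling time, an $\varepsilon$-flow of $f_S$ is a $2C_*\varepsilon$-flow of $F_S$. By Lemma 2, it suffices to show that each such flow reaches $h_S\le-0.99$ within $\Omega$. Put $u_j=U_j(c_j,0)$. Follow the flow until the first of these events:

- (a) $t=J\Lambda$;
- (b) $\mu=1/200$;
- (c) $\|y_j\|=3$ for some $j$, or $\|y_j-u_j\|\ge1/4$ for some $j$ whose phase 3 has ended.

*Two estimates.* In phase 2 of stage $j$, the average of $b_{ji}$ over $S$ is a linear function $\langle\bar u_j,y_j\rangle$. At most $\mu n$ clients have $m_i=1$, so (F1) and (1) give
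$$\|\bar u_j-u_j\|\le2\mu+1/(\kappa\sqrt{|S|})\le0.015.\tag{4}$$
After phase 3 we have $b_j\ge3/4$ and $\sum_i\|\bar z_{ji}\|^2\le1/16$. A client with $m_i<1$ and $b_{ji}<1/2$ then has $\|\bar z_{ji}\|>\kappa/4$. Hence
$$\#\{i:m_i<1,\ b_{ji}<1/2\}\le\kappa^{-2}.\tag{5}$$

*The flow advances.* We bound $\partial_th_S$ term by term. The first term of (3) contributes $-\kappa$. The second contributes at most $8\kappa/40$, by (4). Since $\partial_tm_i\ge0$ and $2/|S|\le800/n$, the terms containing $\partial_tm_i$ have a nonpositive sum. By (5) and (1), those containing $\partial_tH_i$ contribute at most $C/(n\kappa^2)\le\kappa/5$. Thus (2) gives $\dot t\ge\kappa/4$, and one of the events occurs within time $4/\kappa^2$.

*Event (c) does not occur.* A frozen block has speed at most $Ce^{-\lambda}$. By the choice of $C_0$, each block moves by at most $10^{-3}$ in total while frozen. Likewise, $u_j$ moves by at most $10^{-3}$ from the start of stage $j$ onward. Let $u$ be its value at that moment. In phases 1–3,
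$$\dot y_j=-\kappa\alpha_j(y_j-\bar u_j)+O(\varepsilon e^{-\tau_j}).$$
So $w=(\|y_j-u\|-0.02)_+$ starts below $1$ and satisfies $\dot w\le-\kappa\alpha_jw+C\varepsilon e^{-\tau_j}$. The last term integrates to at most $C\varepsilon/\kappa\le0.01$. While $\alpha_j=1$ we have $\dot t\le2\kappa$, so this interval lasts at least $5/\kappa$. Therefore $w\le1.01$ throughout, and $w\le e^{-5}+0.01$ at the end of phase 3. This excludes (c).

*The final loss.* In case (b), $h_S\le8\kappa+2-4\le-1$. In case (a), the second term of (3) vanishes, and the average of $2m_i-800\mu$ is nonpositive. By (5), $h_S\le-1+2J/(n\kappa^2)\le-0.99$. □

We next describe what an algorithm can learn. Fix $S$. For $r\le Q+2$, let $V_r\subseteq E$ consist of the vectors $(a,z)$ for which there are $w_i\in\mathrm{range}\,\Pi_i$, $i\in S$, with
$$a=\kappa\sum_{i\in S}w_i,\qquad z_{il}=\frac{w_i}{\sqrt P}\ \ (i\in S,\ l\ge r),\qquad z_{kl}=0\ \ (k\notin S).\tag{6}$$
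These subspaces increase with $r$. Call a model *$r$-reachable* if it lies outside the support of $\chi$, or if every $U_j^\top\hat y_j$ is within $\delta/4$ of $V_r$.

**Lemma 4.** *If $D$ is large enough, then for every $S$ the model $\mathcal A(S)$ is $(Q+1)$-reachable with probability at least $1-1/n$ over the $U_j$ and the algorithm.*

*Proof.* Define the *$r$-truncated* losses by setting $q_{jk}=0$ for $k\notin S$, and keeping only the factors $l\le r$ in $q_{ji}$ for $i\in S$. For $i\in S$, the vector in $E$ that defines $b_{ji}$ lies in $V_1$. The truncated losses of the clients in $S$ therefore depend on the $U_j$ only through their restrictions to $V_{r+1}$.

Near an $r$-reachable model, truncation changes nothing. For $k\notin S$, all $\|z_{jkl}\|\le\delta/4$. For $i\in S$, the norms $\|z_{jil}\|$ with $l\ge r$ differ by at most $\delta/2$. If $\|z_{jir}\|>(2r+1)\delta$, the $r$th factor vanishes nearby. Otherwise, all later factors equal $1$ nearby.

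Run the algorithm with its $r$th query answered by the $r$-truncated losses, and treat its output as query $Q+1$. The $r$th query depends only on the algorithm's randomness and on the restrictions of the $U_j$ to $V_r$. Given these, $U_j$ maps $V_r^\perp$ by a uniformly random isometry into $(U_jV_r)^\perp$. Consequently,
$$\mathbb E\,\mathrm{dist}(U_j^\top\hat y_j,V_r)^2\le\frac{16\dim E}{D-\dim E}.$$
Since $Q$ does not depend on the dimension, we may let $D$ grow. By Markov's inequality and a union bound, with probability at least $1-1/n$ the $r$th query is $r$-reachable for every $r$. On this event, the run coincides with the true run. □

**Lemma 5.** *Let $|S|\ge n/2$ and $k\notin S$. At a $(Q+1)$-reachable model in the support of $\chi$, put $M=\sum_{i\in S}m_i$. Then*
$$\sum_{i\in S}(h_i-h_k)\ge M/2-C/\kappa.\tag{7}$$
*If also $F_S\le-0.9$, then $\chi\ge c$ and $M\ge cJ/\kappa^2$.*

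*Proof.* Absent clients have $q_{jk}=m_k=0$, so $M=n\mu$. For a block $j$, project $U_j^\top\hat y_j$ onto $V_{Q+1}$, and let $(a,z)$ and $w_i$ be as in (6). The projection has norm at most $4$, and $Q\le P/2$. Hence $\sum_i\|w_i\|^2\le32$.

*Proof of (7).* Suppose that $m_i<1$ and $\gamma_j>0$. Then $\beta_j=1$ and $q_{ji}<1$, so (F1) and (F3) give
$$|b_{ji}-b_j|\le3n^{-2}.\tag{8}$$
This also applies to client $k$. Hence $|H_i-H_k|\le CJn^{-2}\le C/n$ whenever $m_i<1$. It follows that
$$2m_i+(1-m_i)H_i-H_k=m_i(2-H_k)+(1-m_i)(H_i-H_k)\ge m_i-C/n.$$

It remains to treat the single stage $j$, if any, with $\alpha_j>0$. For the projected vector,
$$\sum_{i\in S}\langle\Pi_ic_j,\bar z_i\rangle=\Big(1-\frac QP\Big)\frac{\langle c_j,a\rangle}\kappa+\frac1{\sqrt P}\sum_{i\in S,\,l\le Q}\langle\Pi_ic_j,z_{il}\rangle\le\frac4\kappa+4\sqrt{\frac{nQ}P}.$$
Undoing the projection changes this by at most $n\delta$. By (F1), $\Pi_ic_j\ne c_j$ for at most $M$ clients. Also $\|\bar z_{jk}\|\le\delta$. Therefore $\kappa\sum_{i\in S}(b_{ji}-b_{jk})\le4\kappa M+C/\kappa$, and (7) follows.

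*Many clients are marked.* If $F_S\le-0.9$, then $h_S\le-0.9$, and $\chi\ge c$ because $h_S$ is bounded. If $\mu\ge10^{-4}$, the claim follows from $n\ge\kappa^{-3}\ge J/\kappa^2$.

Suppose that $\mu<10^{-4}$. The average of the second term of (3) is at least $-4\kappa-4/\sqrt{|S|}\ge-0.01$. Thus
$$-\kappa\hat t+\frac1{|S|}\sum_{i\in S}(1-m_i)H_i\le-0.81.$$
So all stages $j\le J/2$ are complete. Since $\kappa\hat t\le1.01$, the displayed average is at most $0.2$. Each of these stages has $b_j\ge1/5$. Otherwise (8) would give $H_i=1$ whenever $m_i<1$, and the average would be at least $1-2\mu$.

Let $T_j$ be the set of $i\in S$ for which $j$ is the first stage with $q_{ji}=1$. By (6),
$$\tfrac15\le b_j\le\kappa\sum_{i\in S}\langle\Pi_ic_j,w_i\rangle+\delta.$$
Clients in earlier sets $T_{j'}$ contribute nothing, by (F2). Clients with $q_{ji}<1$ have $\|w_i\|\le4n^{-3}$, by (F3). The Cauchy–Schwarz inequality now gives $1/6\le\kappa\sqrt{32|T_j|}$. The sets $T_j$ with $j\le J/2$ are disjoint, and their members have $m_i=1$. Hence $M\ge cJ/\kappa^2$. □

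We can now determine the price of consent.

**Theorem 1.** *Under Assumption 1, the following hold.*

*(a) Algorithm 1 is $(\varepsilon,p)$-competitive and makes $O(\varepsilon^{-2})$ queries. Its payments make consent a dominant strategy, and they total at most*
$$\min\{n,\ C\varepsilon^{-3}\log(2/(\varepsilon p))\}.$$

*(b) For every $(\varepsilon,1/2)$-competitive algorithm satisfying Assumption 2, there are a federation and a set $S$ with $|S|\ge n/2$ such that*
$$\sum_{i\in S}\mathrm{harm}_i(S)\ge\frac{c\,\min\{n,\varepsilon^{-3}\}}{\log(nQ)}.$$

*Proof.* Part (a) is Lemma 1. For (b), take expectations over the $U_j$ as well. Fix $S$ with $|S|\ge n/2$, and $k\notin S$. We have $f_i-f_k=\chi\cdot(h_i-h_k)/(2C_*)$.

By Lemma 4, the output is competitive and reachable with probability at least $1/2-1/n$. In that case, Lemmas 3 and 5 give $\sum_{i\in S}(f_i-f_k)\ge cJ/\kappa^2-C/\kappa$. For other reachable outputs, the sum is at least $-C/\kappa$. Unreachable outputs contribute at least $-1$ to its expectation. Since $\kappa$ is small and $J/\kappa^2=1/(\kappa^3\Lambda)$, we obtain
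$$\mathbb E\big[f_S(\mathcal A(S))-f_k(\mathcal A(S))\big]\ge\frac\Gamma n,\qquad\Gamma=\frac{c}{\kappa^3\Lambda}\ge\frac{c'N}{\log(nQ)}.\tag{9}$$

The server might offset this gap by training worse for smaller sets. However, it cannot do so by much at every size. Let $S_m$ be a uniformly random set of size $m$, and let $\Phi_m=\mathbb Ef_{S_m}(\mathcal A(S_m))\in[0,1]$. For $i$ uniform in $S_m$ and $m>\lceil n/2\rceil$, applying (9) to $S_m\setminus\{i\}$ gives
$$\mathbb E\,\mathrm{harm}_i(S_m)\ge\Phi_m-\Phi_{m-1}+\Gamma/n.$$
Average this over the $\lfloor n/2\rfloor$ values of $m$. The differences telescope, so for some $m$ the left side is at least $\Gamma/n-1/\lfloor n/2\rfloor\ge\Gamma/(2n)$. Multiply by $m$, and fix $S_m$ and the $U_j$ so that the expectation is attained or exceeded. □

Theorem 1 has three consequences. Firstly, part (b) bounds the *signed* sum of the harms. Transfers among participants therefore cannot secure consent, and an outside subsidy is necessary. Secondly, when $n\le\varepsilon^{-3}$, the average participant can lose a $c/\log(nQ)$ fraction of the entire range of its loss by taking part. Thirdly, once $n$ exceeds $\varepsilon^{-3}$, the price stops growing, up to logarithms. Within the scope of the theorem, no selection by statistical utility improves on drawing lots by more than logarithmic factors.

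## V. Comparisons with More Powerful Servers

We now drop Assumption 2. The next theorem shows that the price of consent has a computational origin.

**Theorem 2.** *(a) The rule that outputs a global minimizer of $f_S$ over $\{\|x\|\le1/\varepsilon\}$ is $(\varepsilon,0)$-competitive and harms nobody.*

*(b) Suppose that, in every federation and for every nonempty $S$, with probability at least $1-p$ the output of $\mathcal A$ is either $\varepsilon$-competitive, or $\varepsilon$-stationary with loss at most $f_S(0)$. Suppose also that all harms are at most $\sigma\ge0$. Then, whenever $1\le|S|\le n/3$, every $y\in\mathbb R^d$ satisfies*
$$\mathbb Ef_S(\mathcal A(S))\le f_S(y)+6\varepsilon\|y\|+16\varepsilon+2p+4|S|\sigma.$$

*Proof.* (a) Stop exact gradient flow at its first $\varepsilon$-stationary point. That point is competitive. It lies in the ball, since the loss falls by at least $\varepsilon$ per unit length. So the minimizer is competitive too.

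Let $x$ and $x'$ be the outputs for $S$ and $S\setminus\{i\}$. The total loss of $S$ is no larger at $x$ than at $x'$. The total loss of $S\setminus\{i\}$ is no larger at $x'$ than at $x$. Adding these inequalities gives $f_i(x)\le f_i(x')$.

(b) We may assume $6\varepsilon\|y\|+16\varepsilon<1$. Let $w(x)=\varrho(\|x-y\|)$, where $\varrho(0)=0$ and
$$\varrho'(r)=\min\{r,\ 6\varepsilon,\ (\|y\|+2-r)_+\}.$$
Then $w$ is $1$-smooth and $0\le w\le6\varepsilon(\|y\|+2)\le1$. Give $2|S|$ absent clients the loss $g=(1-f_S+w)/2$, and add them one at a time to obtain $S'$. Summing their harms gives
$$\mathbb Eg(\mathcal A(S'))\le\mathbb Eg(\mathcal A(S))+2|S|\sigma.\tag{10}$$

Now $f_{S'}=(1+w)/3$. Every $\varepsilon$-flow of this function approaches $y$ at speed at least $\varepsilon/3$ until it is within $4\varepsilon$. So every competitive model lies within $4\varepsilon$ of $y$. The same holds for every $\varepsilon$-stationary model with loss at most $f_{S'}(0)$.

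The left side of (10) is therefore at least $(1-f_S(y)-4\varepsilon)/2-p$. Substituting the definition of $g$ and the bound on $w$ on the right proves the claim. □

As $\varepsilon$, $p$ and $\sigma$ tend to zero, a local guarantee thus becomes a global one. Our last result shows what can happen when the server neither optimizes globally nor pays. Each client chooses whether to consent so as to minimize its expected loss.

**Theorem 3.** *Let $n\ge C$, $d\ge Cn^2$, $\varepsilon\le c/n^2$ and $p\le c/\log n$. For every $(\varepsilon,p)$-competitive algorithm making $Q\le2^{cd/n}$ queries in dimension $d$, there is a federation on $\mathbb R^d$ whose pure Nash equilibria are exactly the sets of three clients. Every client has expected loss $1-O(1/\log n)$ in each of them, and $O(1/\log n)$ under full participation.*

*Proof.* Split $x$ into $n$ blocks of dimension $d_0=\lfloor d/n\rfloor$, ignoring leftover coordinates. Draw $u_k$ uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$, and put $z_k=\langle u_k,\hat x_k\rangle$. With $\psi(z)=\sin(\pi z/4)$, define
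$$G=\sum_k\phi(2z_k-1),\qquad F_i=2\phi(2z_i-1)-\psi(z_i)-4\log(1+G).$$
The Hessian of $G$ is block diagonal and bounded. Since $\phi'^2\le C\phi$, we also have $\|\nabla G\|^2\le CG$. Hence $F_i$ is $C$-smooth. With $R=4\log(1+n)+4$, the losses $f_i=1+(F_i-3)/R$ satisfy Assumption 1.

*The target.* Fix a nonempty $S$. An $\varepsilon$-flow of $f_S$ is a rescaled $R\varepsilon$-flow of $F_S$. Follow the latter for time $4n\log(40\sqrt n)$, during which the perturbation integrates to at most $0.1$. The components orthogonal to $\{u_i:i\in S\}$ stay below $0.1$, so $G\le|S|$. For $i\in S$, while the clipping is inactive,
$$\dot z_i=\frac{\psi'(z_i)}{|S|}+2\phi'(2z_i-1)\Big(\frac4{1+G}-\frac2{|S|}\Big)+e_i,\qquad|e_i|\le R\varepsilon.$$
The middle term is nonnegative and vanishes for $z_i\ge1$. Hence $z_i\in[0,2.1]$, and the clipping stays inactive. Moreover, $w=|2-z_i|$ satisfies $\dot w\le-w/(4n)+R\varepsilon$. At the end, $w\le1/(10\sqrt n)$. Every competitive model therefore satisfies
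$$F_S\le1-4\log(1+|S|)+1/(300n).\tag{11}$$

*Absent clients stay hidden.* Answer the queries with the terms $k\notin S$ deleted from $G$. The queries and the output are then independent of these $u_k$. By Hoeffding's inequality, they all have $|z_k|\le0.01$ for all $k\notin S$, except with probability $2n(Q+1)e^{-d_0/320000}\le4^{-n}$. When they do, this run is the true run. Summing over $S$, we can fix $u_1,\dots,u_n$ so that the exceptional probability is at most $2^{-n}$ for every $S$.

*The induced game.* Consider a competitive output that is not exceptional. The function $2G/|S|-4\log(1+G)$ is nonincreasing on $[0,|S|]$, so
$$F_S\ge1-4\log(1+|S|)+\frac1{|S|}\sum_{i\in S}(1-\psi(z_i)).$$
By (11), each $i\in S$ has $\psi(z_i)\ge1-1/300$, and hence $z_i>1$. Allowing for the failure events, every client $i\in[n]$ satisfies
$$\big|\mathbb EF_i(\mathcal A(S))-\mathbf 1\{i\in S\}+4\log(1+|S|)\big|\le0.02.$$
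This also holds for $S=\emptyset$. Thus $R\cdot\mathrm{harm}_i(S)$ is within $0.04$ of $1-4\log(1+1/|S|)$. That quantity exceeds $0.1$ for $|S|\ge4$ and is below $-0.15$ for $|S|\le3$. This identifies the equilibria, and the stated losses follow from the definition of $f_i$. □

## VI. Concluding Remarks

In this paper, we studied what the right to decline costs a server that trains a shared nonconvex model. For bounded smooth losses and dimension-free algorithms that compete with perturbed gradient flow, the price is $\min\{n,\varepsilon^{-3}\}$ up to logarithmic factors, under Assumption 2. The server attains it by using its own right to reject volunteers.

The lower bounds are worst-case statements, and two limitations remain. The dimension in Theorem 1(b) is finite but at least exponential in $n$, whereas Theorem 3 needs only $O(n^2)$ dimensions. In addition, Theorems 1(b) and 3 use the target loss. If the server need only find an $\varepsilon$-stationary point no worse than the initial model, Lemma 1 and Theorem 2(b) still apply, but we have not determined the exact price.

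## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-Efficient Learning of Deep Networks from Decentralized Data," in *Proc. AISTATS*, 2017.

[2] H. Yang, X. Zhang, P. Khanduri, and J. Liu, "Anarchic Federated Learning," in *Proc. ICML*, 2022.

[3] N. Su, B. Li, and B. Li, "Democratizing the Federation in Federated Learning."

[4] P. C. Fishburn and S. J. Brams, "Paradoxes of Preferential Voting," *Mathematics Magazine*, 1983.

[5] A. Blum, N. Haghtalab, R. L. Phillips, and H. Shao, "One for One, or All for All: Equilibria and Optimality of Collaboration in Federated Learning," in *Proc. ICML*, 2021.

[6] S. P. Karimireddy, W. Guo, and M. I. Jordan, "Mechanisms that Incentivize Data Sharing in Federated Learning," arXiv:2207.04557, 2022.

[7] K. Donahue and J. Kleinberg, "Optimality and Stability in Federated Learning: A Game-theoretic Approach," arXiv:2106.09580, 2021.

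[8] Y. J. Cho, D. Jhunjhunwala, T. Li, V. Smith, and G. Joshi, "Maximizing Global Model Appeal in Federated Learning," arXiv:2205.14840, 2022.

[9] M. Han, K. K. Patel, H. Shao, and L. Wang, "On the Effect of Defections in Federated Learning and How to Prevent Them," arXiv:2311.16459, 2023.

[10] F. Maleki, K. Raghavan, and F. Yousefian, "Incentive-Aware Federated Averaging with Performance Guarantees under Strategic Participation," arXiv:2603.20873, 2026.

[11] H. Moulin, "Condorcet's Principle Implies the No Show Paradox," *Journal of Economic Theory*, 1988.

[12] M. R. Sanver and W. S. Zwicker, "One-Way Monotonicity as a Form of Strategy-Proofness," *International Journal of Game Theory*, 2009.

[13] N. Nisan and A. Ronen, "Computationally Feasible VCG Mechanisms," *Journal of Artificial Intelligence Research*, 2007.

[14] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign Underfitting of Stochastic Gradient Descent," in *Proc. NeurIPS*, 2022.

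[15] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path-Integrated Differential Estimator," in *Proc. NeurIPS*, 2018.

[16] E. Ullah, T. Mai, A. Rao, R. Rossi, and R. Arora, "Machine Unlearning via Algorithmic Stability," in *Proc. COLT*, 2021.

[17] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower Bounds for Finding Stationary Points I," *Mathematical Programming*, 2020.

[18] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower Bounds for Non-Convex Stochastic Optimization," *Mathematical Programming*, 2023.

[19] A. Nemirovski, "On Parallel Complexity of Nonsmooth Convex Optimization," *Journal of Complexity*, 1994.

[20] M. Hardt and J. Ullman, "Preventing False Discovery in Interactive Data Analysis Is Hard," in *Proc. FOCS*, 2014.

[21] T. Steinke and J. Ullman, "Interactive Fingerprinting Codes and the Hardness of Preventing False Discovery," in *Proc. COLT*, 2015.

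[22] I. Pinelis, "Optimum Bounds for the Distributions of Martingales in Banach Spaces," *Annals of Probability*, 1994.

[23] I. Steinwart and A. Christmann, *Support Vector Machines*. Springer, 2008.
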